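# Spectral Clustering with Irrevocable Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study spectral clustering when every point must receive a permanent label on arrival. The columns of $A=C+E$ arrive in adversarial order, where $C$ has at most $k$ distinct columns (the centers) and a bound $\sigma\ge\|E\|_2$ is given. Offline, PCA followed by $k$-means recovers $C$ with total squared error $O(k\sigma^2)$, which is optimal.**

**We give a deterministic online algorithm that, for any $0\le s\le k$, uses at most $k+s$ labels and has error $O(k^2\sigma^2/(s+1))$, where the center of each label is chosen in hindsight. Thus $2k$ labels match the offline bound, with no dependence on the stream length, dimension or aspect ratio. With only $k$ labels, it correctly classifies all but a small fraction of every cluster under the spectral separation condition of Awasthi and Sheffet, with the noise measured by $\sigma$. Every deterministic algorithm loses a factor $\Omega((k/(s+1))^{1/4})$ against the offline bound, so $\Theta(k)$ spare labels are necessary and sufficient to match it deterministically.**

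**Our two subroutines also give tight bounds for two related problems. For online $k$-median and $k$-means with $k$ permanent labels and a known bound $B$ on the optimum, the optimal deterministic cost is $\Theta(kB)$; the previous bound for $k$-median was exponential in $k$. For online low rank denoising with known $\sigma$, the price of being online is logarithmic in the signal-to-noise ratio.**

***Keywords*—spectral clustering; online algorithms; low rank approximation; denoising**

## I. Introduction

Principal Component Analysis (PCA) is often the first step of a clustering algorithm. Suppose that each column of a $d\times n$ matrix $A$ is a noisy copy of one of $k$ centers, so that $A=C+E$. In high dimension, the noise in a single column can be much longer than the distance between two centers. Nevertheless, the best rank-$k$ approximation $A^{(k)}$ satisfies
$$\|A^{(k)}-C\|_F^2\le 8k\|E\|_2^2 .$$
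An approximate $k$-means solution for $A^{(k)}$ therefore recovers $C$ with squared error $O(k\|E\|_2^2)$. This argument underlies many results on mixture models and planted partitions [9], as well as the deterministic theory of Kumar and Kannan [11] and Awasthi and Sheffet [1].

Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [2] give this application as a motivation for online PCA. They suggest embedding each point on arrival and passing the embedding to an online clustering algorithm such as Meyerson's [15]. Their theorems concern the reconstruction error of the embedding. We ask how good the resulting *clustering* can be, for this or any other online method.

*Online model:* In online PCA the embedding is permanent, while the map back to $\mathbb R^d$ is chosen at the end. We follow the same convention, with a label in place of an embedding.

**Definition I.1** (Online spectral clustering). *We are given $k\ge1$ and $\sigma>0$. The columns $A_t$ of a matrix $A=C+E$ arrive in order, where $\|E\|_2\le\sigma$ and the columns of $C$ form a set $\Gamma$ of at most $k$ centers. On receiving $A_t$, we must output a label $\ell_t$. The error is*
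$$\mathrm{err}=\min_\phi\sum_t\|C_t-\phi(\ell_t)\|^2,$$
*where the decoder $\phi$ ranges over all maps from labels to $\mathbb R^d$.*

A decoder with values in $\Gamma$ *misclassifies* $t$ if $\phi(\ell_t)\ne C_t$. Several labels may decode to the same center. For $\mu\in\Gamma$, let $n_\mu$ be the size of its cluster and let $\Delta_\mu$ be its distance to the nearest other center. Let $\Delta=\min_\mu\Delta_\mu$.

We also consider the problem in which the estimates themselves are permanent.

**Definition I.2** (Online denoising). *We are given $\sigma>0$. The columns of $A=M+E$ arrive in order, where $\operatorname{rank}M\le k$ and $\|E\|_2\le\sigma$. On receiving $A_t$, we must output $Z_t\in\mathbb R^d$. The error is $\|Z-M\|_F^2$.*

*Prior work:* The embedding dimensions in [2], [5] contain logarithms of the aspect ratio or the stream length. So do the numbers of clusters opened by online $k$-means algorithms [3], [13]. To our knowledge, no recovery guarantee in terms of $\|E\|_2$ has been published for permanent labels in adversarial order.

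The closest work is by Moseley, Newman and Pruhs [16], who study $k$-median with $k$ permanent labels. Given a bound $B$ on the optimum, their algorithm has cost $2^{O(k)}B$, and they prove a lower bound of $\Omega(kB)$. A guarantee relative to the clustering objective is too weak for our purpose, since $\|E\|_F^2$ can exceed $\|E\|_2^2$ by a factor of $\min(d,n)$.

### A. Our contributions

Our algorithms are deterministic and do not know $n$. Their guarantees therefore hold for every prefix, even if the input is chosen in response to earlier outputs. They store the points seen so far and run in polynomial time in exact real arithmetic.

*1) Online spectral clustering:*

**Theorem I.3.** *Given $k$, $\sigma$ and an integer $0\le s\le k$, there is a deterministic online algorithm with the following properties, for every decomposition $A=C+E$ as in Definition I.1.*

1. *It uses at most $k+s$ labels.*
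2. *There is a decoder $\phi$ with values in $\Gamma$ such that*
$$\sum_t\|C_t-\phi(\ell_t)\|^2\le O\!\left(\frac{k}{s+1}\right)\cdot k\sigma^2 .$$
3. *For every $\mu\in\Gamma$, this decoder misclassifies $O(k\sigma^2/\Delta_\mu^2)$ points of the cluster of $\mu$.*

No separation is assumed. For $0<\epsilon\le1$, the choice $s=\lfloor\epsilon k\rfloor$ gives error $O(k\sigma^2/\epsilon)$, and hence $O(k\sigma^2/(\epsilon\Delta^2))$ misclassified points in total.

The error bound is also attained by a decoder computed from the data, namely the mean of each label class. Indeed, if $W$ is the $n\times n$ projection that averages within classes, then
$$\|C-AW\|_F^2=\|C-CW\|_F^2+\|EW\|_F^2\le \mathrm{err}+(k+s)\sigma^2 .$$

**Corollary I.4.** *Suppose that $|\Gamma|=k$ and $\Delta_\mu\ge c\,\sigma\sqrt{k/n_\mu}$ for all $\mu$, where $c$ exceeds an absolute constant. Then the algorithm with $s=0$ uses exactly $k$ labels. Up to a permutation of the labels, it is correct on all but an $O(1/c^2)$ fraction of every cluster.*

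For $\sigma=O(\|E\|_2)$, this matches the offline guarantee that Awasthi and Sheffet [1] derive from the spectral form of their center separation condition alone. The hypotheses do not depend on the order of the columns. The corollary therefore applies to a sample from a mixture model even if an adversary inspects the sample before ordering it.

**Theorem I.5.** *Let $k\ge2$ and $0\le s\le k$, and consider online algorithms with $k+s$ labels.*

1. *Every algorithm, even a randomized one, has expected error $\Omega(k\sigma^2)$ and misclassifies $\Omega(k\sigma^2/\Delta^2)$ points in expectation on some input. This holds even if the clusters are arbitrarily large and all noise is orthogonal to all centers.*
2. *Every deterministic algorithm has error $\Omega\big((k/(s+1))^{1/4}\cdot k\sigma^2\big)$ on some input.*

With large enough clusters, the inputs in part 1 satisfy the proximity condition of [11], under which offline algorithms make no mistakes. Thus proximity does not improve the worst-case online bound. Part 2 shows that the deterministic price of being online is a power of $k/(s+1)$. We do not determine the exponent, which lies between $1/4$ and $1$.

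*Knowing $\sigma$:* A bounded number of labels requires some knowledge of the scale, as observed for $k$-median in [16]. Take $k=2$ and a large $R$, and send $R,R^2,\dots$ until some $R^j$ reuses a label. For the centers $0$ and $R^j$, we have $\|E\|_2^2\le2R^{2j-2}$ but $\mathrm{err}\ge R^{2j}/2$.

*2) Online $k$-median and $k$-means:* For $p\in\{1,2\}$, the cost of a labeling is the sum of the $p$-th powers of the distances from the points to the best center for their class.

**Theorem I.6.** *Suppose that points of a metric space arrive online, and that we are given $k$, an integer $0\le s\le k$, and an upper bound $B>0$ on the optimal cost with $k$ centers. There is a deterministic algorithm that uses at most $k+s$ permanent labels and has cost $O(kB/(s+1))$. Every deterministic algorithm with $k+s$ labels has cost $\Omega(kB/(s+1))$ on some Euclidean input.*

For $p=1$ and $s=0$, this closes the exponential gap in [16].

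*3) Online denoising:*

**Theorem I.7.** *Given $\sigma$, there is a deterministic online denoising algorithm with error*
$$O\big(k\sigma^2\log(2+\|M\|_2^2/\sigma^2)\big).$$
*In sufficiently high dimension this is optimal, even for randomized algorithms and even if $M$ has only $k$ distinct columns.*

So a logarithm is unavoidable if we commit to the location of each point's center, and it disappears if we commit only to a label.

### B. Related work

Online PCA with permanent embeddings was introduced by Boutsidis et al. [4]. Karnin and Liberty [10] gave spectral norm bounds, and [2], [5] gave relative Frobenius norm bounds. We borrow from [2], [4], [10] the idea of enlarging a subspace whenever a residual becomes significant.

Online clustering with extra centers goes back to Meyerson [15]; see [6] for its behavior on adaptive inputs. Work on consistent clustering [12] and consistent low rank approximation [19] allows the solution to change and bounds the amount of change. Streaming algorithms for Gaussian mixtures [17] estimate the centers from independent arrivals. These results address different guarantees from Definition I.1.

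### C. Overview of techniques

*Denoising:* A growing subspace that stays close to the signal must keep refining directions it has already found. This is the source of the logarithm in the geometric lemma of [2]. We ask only that the subspace capture a constant fraction of each strong direction, and we recover the rest by ridge regression. Fewer than $2k$ directions then suffice.

The resulting error has two parts. One has total squared norm $O(k\sigma^2)$. The other is about $\sigma/\sqrt j$ on the $j$-th point of a cluster, and its squares have a divergent sum.

*Removing the logarithm:* An error of size $x$ matters for labeling only if there is another center within distance $O(x)$. A set of $k$ centers branches at only $O(k)$ combinations of location and scale. Lemma II.1 uses this to bound the effect of the divergent part by $O(k\sigma^2)$.

*Labeling:* Each label owns a ball containing many points, with a radius in the style of Mettu and Plaxton [14]. As with the pivots of [16], a new point may create a label or take over an existing one. We keep the gap between two balls larger than the *smaller* of their radii. A small ball can then conflict with only one much larger ball, so a takeover preserves the invariant with the same constant. This avoids an exponential loss.

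## II. Notation and preliminaries

We write $A_{\le t}$ for the first $t$ columns of $A$, and $\|\cdot\|$ for the Euclidean or spectral norm. If we round the values of a decoder to their nearest centers, every point that is then misclassified had error at least $\Delta^2/4$. Hence
$$\mathrm{err}\ge\frac{\Delta^2}{4}\cdot(\text{minimum number of misclassified points}).\tag{1}$$

### A. Key geometric lemma

Fix $p\in\{1,2\}$, a set $\Gamma$ of at most $k$ points in a metric space, and a sequence $c_1,\dots,c_n\in\Gamma$. Call a sequence $x_1,\dots,x_n\ge0$ *$h$-thin* if, for every $\rho>0$ and every $Q\subseteq\Gamma$ of diameter at most $\rho$,
$$\#\{t: c_t\in Q,\ x_t>\rho\}\le h/\rho^p .$$
For example, $x_t=t^{-1/p}$ is $1$-thin, so $\sum_t x_t^p$ need not be bounded. For $c\in\Gamma$, define
$$D(c,R)=\max\{\operatorname{dist}(c,c'):c'\in\Gamma,\ \operatorname{dist}(c,c')\le R\}.$$

**Lemma II.1.** *If $(x_t)$ is $h$-thin and $K\ge1$ is a constant, then $\sum_tD(c_t,Kx_t)^p=O(kh)$.*

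The proof counts scales as in a compressed net tree [8].

*Proof:* Choose nested sets $N_{j+1}\subseteq N_j\subseteq\Gamma$ for $j\in\mathbb Z$, where $N_j$ is a maximal set with pairwise distances greater than $2^j$. They can be built downward from a singleton. Partition $\Gamma$ into cells $Q_{j,v}$ according to the nearest $v\in N_j$. Each point of $Q_{j,v}$ is within $2^j$ of $v$. Put
$$D_{j,v}=\max_{c\in Q_{j,v}}D(c,4K2^j).$$
By thinness, at most $h2^{-jp}$ indices have $c_t\in Q_{j,v}$ and $2^{j+1}<x_t\le2^{j+2}$. Indices with $x_t=0$ contribute nothing. Thus
$$\sum_tD(c_t,Kx_t)^p\le h\sum_{j,v}(D_{j,v}/2^j)^p.\tag{2}$$

Let $b=\lceil\log_2(8K+4)\rceil$. We claim that for each integer $m\ge0$,
$$\#\{(j,v):D_{j,v}>2^{j-m+1}\}\le2(m+b)k.\tag{3}$$
Fix $j$, let $i=j-m$, and join two points of $N_i$ if their distance is at most $(4K+2)2^j$. Suppose that $D_{j,v}>2^{i+1}$. Then two points of $\Gamma$ within $(4K+1)2^j$ of $v$ are more than $2^{i+1}$ apart. One of them is more than $2^i$ from $v$, so its nearest point in $N_i$ is different from $v$ and adjacent to $v$. Thus $v\in N_j\subseteq N_i$ is not isolated.

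If the graph has $y$ non-isolated vertices, a minimal edge cover partitions them into at most $y/2$ stars. Each star has diameter at most $2^{j+b}$, so it contains at most one point of $N_{j+b}$. Therefore $y\le2(|N_{j-m}|-|N_{j+b}|)$. The sum over $j$ telescopes and gives (3).

Since $D_{j,v}\le4K2^j$, the sum on the right of (2) is at most
$$(4K)^p\cdot2bk+\sum_{m\ge1}2^{(2-m)p}\cdot2(m+b)k=O(k).\qquad\blacksquare$$

## III. Online denoising

### A. Description of the algorithm

The algorithm maintains an orthogonal projection $P$ whose range only grows. It adds a direction when some combination of the columns has a residual that is large relative to both its projection and the noise level.

> **Algorithm 1:** Denoise$(\sigma)$
>
> Start with $P=0$. When $A_t$ arrives, write $X=A_{\le t}$ and do the following.
>
> 1. While some $x\in\mathbb R^t$ satisfies
> $$\|(I-P)Xx\|^2>4\big(\|PXx\|^2+\sigma^2\|x\|^2\big),$$
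> let $u$ be the unit vector along $(I-P)Xx$, and set $P\leftarrow P+uu^T$.
> 2. Set $Y=PX$ and $L_t=X(Y^TY+\sigma^2I)^{-1}Y^T$.
> 3. Output $Z_t=L_tA_t$.

Step 1 tests whether a symmetric matrix is negative semidefinite, which takes polynomial time.

### B. Analysis

Let $A=M+E$ be as in Definition I.2. We have
$$Z_t-M_t=L_tE_t-(I-L_t)M_t.\tag{4}$$

**Lemma III.1.** *The rank of $P$ stays below $2k$. Moreover, $\sum_t\|L_tE_t\|^2\le10k\sigma^2$, and for every $t$,*
$$\|I-L_t\|\le4,\qquad\|(I-L_t)M_{\le t}\|\le6\sigma .$$

*Proof:* Let $\Pi$ project onto the column space of $M$. For a vector $v=(I-P)Xx$ found in step 1,
$$(I-\Pi)v=(I-\Pi)(E_{\le t}x-PXx).$$
Hence
$$\|(I-\Pi)v\|^2\le2\big(\sigma^2\|x\|^2+\|PXx\|^2\big)<\|v\|^2/2 .$$
So every added direction has $\|\Pi u\|^2>1/2$. These directions are orthonormal and $\operatorname{tr}\Pi\le k$, so there are fewer than $2k$ of them.

After step 1, we have $X^TX\preceq5G$ for $G=Y^TY+\sigma^2I$. Thus $\|XG^{-1/2}\|\le\sqrt5$. Since $\|G^{-1/2}Y^T\|\le1$, it follows that $\|L_t\|\le\sqrt5$. Using $Y^TX=Y^TY$, we also get
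$$(I-L_t)X=\sigma^2XG^{-1},$$
which has norm at most $\sqrt5\sigma$. Therefore $\|I-L_t\|\le1+\sqrt5$ and $\|(I-L_t)M_{\le t}\|\le(1+2\sqrt5)\sigma$.

Finally, let $P_*$ be the last value of $P$. Then $L_t=L_tP_*$ for all $t$, so
$$\sum_t\|L_tE_t\|^2\le5\|P_*E\|_F^2\le10k\sigma^2.\qquad\blacksquare$$

*Proof of the upper bound in Theorem I.7:* We use the standard determinant bound for online leverage scores [7]. Put $H_t=M_{\le t}M_{\le t}^T+\sigma^2I$ and $\tau_t=M_t^TH_t^{-1}M_t$. Lemma III.1 gives $\|(I-L_t)H_t^{1/2}\|^2\le52\sigma^2$, and so
$$\|(I-L_t)M_t\|^2\le52\sigma^2\tau_t .$$
Since $\det H_{t-1}=(1-\tau_t)\det H_t$,
$$\sum_t\tau_t\le\ln\frac{\det H_n}{\det H_0}\le k\ln(1+\|M\|^2/\sigma^2).$$
The bound now follows from (4) and Lemma III.1. ∎

For clustering we use the following more local statement.

**Lemma III.2.** *Let $M=C$, $c_t=C_t$ and $p=2$. Then the sequence $\beta_t=\|(I-L_t)C_t\|/10$ is $\sigma^2$-thin.*

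*Proof:* Let $Q\subseteq\Gamma$ have diameter at most $\rho$, and suppose that $T=\{t:C_t\in Q,\ \beta_t>\rho\}$ is nonempty. Let $t=\max T$. The mean of the columns $C_i$, $i\in T$, is within $\rho$ of $C_t$. It equals $C_{\le t}x$ for a vector $x$ of norm $|T|^{-1/2}$. By Lemma III.1,
$$10\rho<\|(I-L_t)C_t\|\le4\rho+6\sigma|T|^{-1/2}.$$
Hence $|T|<\sigma^2/\rho^2$. ∎

## IV. Online labeling

### A. Description of the algorithm

The input is a sequence $z_1,z_2,\dots$ in a metric space, an exponent $p\in\{1,2\}$, and a threshold $f>0$. On arrival, point $t$ receives the permanent radius
$$\rho_t=\min\big\{\rho>0:\ \rho^p\cdot\#\{i\le t:\operatorname{dist}(z_i,z_t)\le\rho\}\ge f\big\}.$$
Two indices $t,u$ *conflict* if
$$\operatorname{dist}(z_t,z_u)\le2\big(\rho_t+\rho_u+\min(\rho_t,\rho_u)\big).$$
Each label has one *anchor*, which is the index of an earlier point.

> **Algorithm 2:** Label$(f,p)$
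>
> When $z_t$ arrives, compute $\rho_t$ and apply the first case that holds.
>
> 1. If $t$ conflicts with no anchor, give it a new label with anchor $t$.
> 2. If $t$ conflicts with an anchor $u$ with $\rho_u<4\rho_t$, give it the label of $u$.
> 3. Otherwise, give $t$ the label of the anchor $u$ that it conflicts with, and replace $u$ by $t$ as the anchor of that label.

### B. Analysis

**Lemma IV.1.** *The anchor in case 3 is unique, and no two current anchors ever conflict. At all times after step $t$, the anchor $v$ of the label $\ell_t$ satisfies $\operatorname{dist}(z_t,z_v)\le28\rho_t$.*

*Proof:* Assume inductively that no two anchors conflict. If $t$ conflicts with two anchors $u,v$ in case 3, then $\min(\rho_u,\rho_v)\ge4\rho_t$ and
$$\operatorname{dist}(z_u,z_v)\le2(\rho_u+\rho_v+4\rho_t).$$
Thus $u$ and $v$ conflict, a contradiction. So the anchor is unique, and all three cases preserve the invariant.

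Replacing an anchor $u$ moves it by at most $3\rho_u$ and divides its radius by at least $4$. All successors of $u$ therefore lie within $4\rho_u$ of $z_u$. Just after step $t$, the anchor $u$ of $\ell_t$ satisfies $\rho_u\le4\rho_t$ and $\operatorname{dist}(z_t,z_u)\le12\rho_t$. The last claim follows. ∎

The next result covers both of our clustering problems. The algorithm does not know the points $c_t$ or the sequences $\alpha_t,\beta_t$.

**Theorem IV.2.** *There is an absolute constant $K_0$ for which the following holds. Let $c_t\in\Gamma$ with $|\Gamma|\le k$, and suppose that*
$$\delta_t:=\operatorname{dist}(z_t,c_t)\le\max(\alpha_t,20\beta_t),$$
*where $\alpha_t\ge0$, $\sum_t\alpha_t^p\le B$ with $B>0$, and $(\beta_t)$ is $h$-thin. For an integer $0\le s\le k$, run Algorithm 2 with*
$$f=400h+\frac{2(B+K_0kh)}{s+1}.$$
*Then at most $k+s$ labels are used, and some decoder $\phi$ into $\Gamma$ satisfies*
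$$\sum_t\operatorname{dist}(c_t,\phi(\ell_t))^p=O\!\left(\frac{k(B+kh)}{s+1}\right).$$
*For each $\mu\in\Gamma$, it misclassifies $O((B+kh)/\Delta_\mu^p)$ indices with $c_t=\mu$.*

*Proof:* Using Lemma II.1, choose $K_0$ so that every $h$-thin sequence $(\beta_t)$ satisfies
$$\sum_t\big(40D(c_t,80\beta_t)\big)^p\le K_0kh.\tag{5}$$

*Number of labels.* The closed balls of radius $2\rho_u$ around the final anchors $z_u$ are disjoint. At most $k$ of them meet $\Gamma$. Call the other anchors *empty*.

For an empty anchor $u$, let $T_u=\{i\le u:\operatorname{dist}(z_i,z_u)\le\rho_u\}$. These sets are disjoint, and $|T_u|\rho_u^p\ge f$. Every $i\in T_u$ has $\delta_i>\rho_u$. Let $\mu$ be a point of $\Gamma$ nearest to $z_u$, and divide $T_u$ into three classes.

- The indices with $\alpha_i>\rho_u$. All other indices have $20\beta_i\ge\delta_i>\rho_u$.
- The other indices with $\operatorname{dist}(c_i,\mu)\le\rho_u/40$. By thinness with $\rho=\rho_u/20$, there are at most $400h/\rho_u^p$ of them.
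- The remaining indices. These satisfy
$$\rho_u/40<\operatorname{dist}(c_i,\mu)\le2\operatorname{dist}(c_i,z_u)\le2(\delta_i+\rho_u)\le80\beta_i,$$
and hence $\rho_u<40D(c_i,80\beta_i)$.

It follows that
$$f\le400h+\sum_{i\in T_u}\Big(\alpha_i^p+\big(40D(c_i,80\beta_i)\big)^p\Big).$$
Summing over the empty anchors and using (5), we see that their number is at most
$$\frac{B+K_0kh}{f-400h}=\frac{s+1}{2}.$$
Being an integer, it is at most $s$.

*The radii.* Put $x_t=\rho_t/5$ if $\rho_t\ge5\delta_t$, and $x_t=0$ otherwise. We show that $(x_t)$ is $f$-thin. Let $Q\subseteq\Gamma$ have diameter at most $\rho$. For $r\ge\rho$, let
$$T=\{t:c_t\in Q,\ r<x_t\le2r\}.$$
Each $t\in T$ has $\delta_t\le x_t\le2r$, so the points $z_t$, $t\in T$, are within $5r$ of each other. The last of them has $\rho_t>5r$, which forces $(5r)^p|T|<f$. Summing over $r=\rho,2\rho,4\rho,\dots$ gives at most $f/\rho^p$ indices, as required.

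*Error.* Decode each label to a point of $\Gamma$ nearest to its final anchor. If $v$ is the final anchor of $\ell_t$, then Lemma IV.1 gives
$$\operatorname{dist}(c_t,\phi(\ell_t))\le2\operatorname{dist}(c_t,z_v)\le2\delta_t+56\rho_t\le282\max(\alpha_t,20\beta_t,x_t).\tag{6}$$
The left side is a distance from $c_t$ to a point of $\Gamma$. It is therefore also at most
$$\max\big\{282\alpha_t,\ D(c_t,5640\beta_t),\ D(c_t,282x_t)\big\}.$$
By Lemma II.1, the sum of the $p$-th powers is $O(B+kh+kf)$. Since $s\le k$, this is the stated bound.

Finally, if $c_t=\mu$ and $t$ is misclassified, the maximum in (6) is at least $\Delta_\mu/282$. By the bound on $\sum_t\alpha_t^p$ and by thinness with $Q=\{\mu\}$, this happens for $O((B+h+f)/\Delta_\mu^p)$ indices. The last claim follows because $f=O(B+kh)$. ∎

### C. Proofs of the clustering upper bounds

*Proof of the upper bound in Theorem I.6:* Run Algorithm 2 on the input points. Let $\Gamma$ be a set of at most $k$ centers of cost at most $B$, and let $c_t$ be the center serving $z_t$. Apply Theorem IV.2 with $\alpha_t=\delta_t$, $\beta_t=0$ and $h=0$. The triangle inequality gives
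$$\sum_t\operatorname{dist}(z_t,\phi(\ell_t))^p\le2B+O\!\left(\frac{kB}{s+1}\right)=O\!\left(\frac{kB}{s+1}\right).\qquad\blacksquare$$

*Proof of Theorem I.3:* Feed the outputs $Z_t$ of Algorithm 1 to Algorithm 2, with $p=2$. Set $\alpha_t=2\|L_tE_t\|$, and take $\beta_t$ from Lemma III.2. By (4),
$$\|Z_t-C_t\|\le\max(\alpha_t,20\beta_t).$$
Lemmas III.1 and III.2 show that Theorem IV.2 applies with $B=40k\sigma^2$ and $h=\sigma^2$. It gives all three claims. ∎

*Proof of Corollary I.4:* By part 3 of Theorem I.3, only $O(n_\mu/c^2)$ points of the cluster of $\mu$ are misclassified. For large $c$ this is less than $n_\mu$, so $\phi$ is onto $\Gamma$. There are at most $k$ labels, and hence $\phi$ is a bijection. ∎

## V. Tightness of our results

The problems are invariant under scaling, so we may choose $\sigma$ or $B$ in each construction.

### A. Noise orthogonal to the centers

*Proof of Theorem I.5, part 1:* Let $g=\lfloor k/2\rfloor$ and $N\ge12$. Take orthonormal vectors $w_j$ and $e_{j,i}$ for $j\le g$ and $i\le N$. Choose independent uniform signs $\chi_{j,i}$, and put
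$$u_j=N^{-1/2}\sum_i\chi_{j,i}e_{j,i}.$$
The centers are $w_j\pm u_j/\sqrt N$, so $\Delta=2/\sqrt N$.

First send the $gN$ points $w_j+e_{j,i}$, whose true centers are $w_j+\chi_{j,i}u_j/\sqrt N$. Then send any positive number of noiseless copies of each center. The nonzero noise vectors are $(I-u_ju_j^T)e_{j,i}$. They are orthogonal to all centers, and $\|E\|=1$, so we take $\sigma=1$.

Fix the algorithm's random bits. The labels of the first $gN$ points do not depend on the signs. Suppose that a label is given to $m$ of these points, and let $S_j$ be the sum of their signs in group $j$. At most $m/2+\max_j|S_j|/2$ of them share a center, and
$$\mathbb E\max_j|S_j|\le\Big(\sum_j\mathbb E S_j^2\Big)^{1/2}=\sqrt m\le\frac{m+1}2 .$$
So even the best decoder misclassifies at least $(m-1)/4$ of them in expectation. Summing over at most $2k$ labels gives at least
$$\frac{gN-2k}{4}\ge\frac{kN}{24}=\frac{k\sigma^2}{6\Delta^2}$$
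misclassified points. Some fixed choice of signs attains this expectation, and (1) gives the bound on the error. ∎

If the noiseless copies are omitted, the whole input is independent of the signs. The error bound $\Omega(k\sigma^2)$ therefore holds for offline algorithms too.

### B. The price of few labels

Both deterministic bounds use an adversary modeled on the one for paging [18].

*The pairing adversary:* There are at least $k+s+1$ available locations, called *sites*. In each step, send a point at an available site that holds no unpaired point. If the label it receives already has an unpaired point, pair the two.

Each label has at most one unpaired point, so a suitable site always exists. After $n$ steps there are at least $(n-k-s)/2$ disjoint pairs. The two points of a pair have the same label and lie at different sites.

*Proof of the lower bound in Theorem I.6:* Use $k+s+1$ sites at pairwise distance $1$, and run the adversary for $2(k+s+1)$ steps. The $s+1$ least used sites hold at most $B:=2(s+1)$ points. Placing centers at the other $k$ sites thus costs at most $B$. The algorithm has more than $k/2$ pairs, and each costs at least $1/2$. Its cost is at least $k/4=kB/(8(s+1))$. ∎

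For spectral clustering, we need many sites, any one of which can be explained as noise even after it has received many points.

**Lemma V.1.** *For every prime $q\ge5$, there is a set of at most $2q^4$ vectors, with norms and pairwise distances at least $1$, of which $J=\binom q2q^2$ are called candidates. For each candidate $y$, there are $q^2$ non-candidates $v_1,\dots,v_{q^2}$ in the set such that*
$$\sum_i(y-v_i)(y-v_i)^T\preceq qI .$$

*Proof:* Index the coordinates by $\mathbb F_q\times\mathbb F_q$, viewed as $q$ blocks of length $q$. The non-candidates are the indicator vectors $v_\pi$ of the graphs of the $q^4$ polynomials $\pi$ of degree at most $3$. For each pair of points of $\mathbb F_q^2$ with distinct first coordinates, exactly $q^2$ of these graphs contain both. The mean of their indicators is a candidate.

A non-candidate has a standard basis vector in every block. A candidate has basis vectors in two blocks and the vector $\mathbf 1/q$ in the others. Two distinct vectors of the set therefore either have different basis vectors in some block, or differ in at least two blocks by squared distance $1-1/q$ each. This gives the bounds on norms and distances.

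For a uniformly random polynomial of degree at most $3$, the values at any four distinct arguments are independent and uniform. Conditioned on two values, the others remain pairwise independent and uniform. The conditional covariance of $v_\pi$ is thus block diagonal, with blocks equal to $0$ or $I/q-\mathbf 1\mathbf 1^T/q^2$. Its norm is at most $1/q$, and multiplying by $q^2$ completes the proof. ∎

*Proof of Theorem I.5, part 2:* If $k/(s+1)$ is below a large constant, use part 1. Otherwise, let $q$ be the largest prime with $4(s+1)q^4\le k$. By Bertrand's postulate, $k=\Theta((s+1)q^4)$. Give the algorithm $\sigma=\sqrt q$.

Place $g=2(s+1)$ copies of the set in Lemma V.1 in orthogonal subspaces. Add unit vectors in new coordinates until there are $k+g$ sites. All pairwise distances are at least $1$.

Run the pairing adversary for $n=(s+1)Jq^2$ steps, with one extra rule. Call a candidate *full* once it has received $q^2$ points. When the last non-full candidate of a copy becomes full, make that candidate unavailable. This requires at least $Jq^2$ points in that copy, so it happens at most $s+1$ times. Hence at least $k+s+1$ sites are always available.

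At the end, each copy has a candidate with at most $q^2$ points. Choose one in each copy and call it *spurious*. Assign the points at each spurious site to distinct centers $v_i$ given by Lemma V.1. Assign every other point to its own site. There are at most $k$ centers, and $\|E\|^2\le q$ because the copies are orthogonal. So the input is valid.

At least
$$\frac{n-k-s}{2}-gq^2=\Omega\big((s+1)q^6\big)$$
pairs avoid the spurious sites. The two points of such a pair share a label and have centers at distance at least $1$, so they contribute at least $1/2$ to the error. Therefore
$$\mathrm{err}=\Omega(kq^2)=\Omega(q\cdot k\sigma^2),$$
and $q=\Theta((k/(s+1))^{1/4})$. ∎

### C. The logarithm in online denoising

*Proof of the lower bound in Theorem I.7:* Fix $m\ge1$, and first take $k=1$. Choose independent uniform signs $\chi_1,\dots,\chi_m$, and let every column of $M$ equal $\sum_{i\le m}\chi_i2^{-i}e_i$. In phase $j=1,\dots,m$, send $4^j$ copies of
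$$\sum_{i<j}\chi_i2^{-i}e_i .$$

The noise has the same spectral norm as the $m\times m$ matrix whose $(i,j)$ entry is $\chi_i2^{j-i}$ for $i\ge j$ and $0$ otherwise. The absolute row and column sums of this matrix are at most $2$, so we may take $\sigma=2$. Also $\|M\|^2=\Theta(4^m)$.

The input through phase $j$ is independent of $\chi_j$. Each estimate in that phase therefore has expected squared error at least $4^{-j}$ in coordinate $j$. The total expected error is at least $m$.

For general $k$, send $k$ independent copies of this stream in orthogonal subspaces. Then $M$ has $k$ distinct columns, the bounds on both spectral norms are unchanged, and the expected error is at least
$$km=\Omega\big(k\sigma^2\log(2+\|M\|^2/\sigma^2)\big).\qquad\blacksquare$$
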